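# SHARP POPULATION-SIZE CONDITIONS FOR MODEL-BASED OPTIMIZATION WITH SEQUENTIAL MONTE CARLO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Population model-based optimization with sequential Monte Carlo keeps $N_k$ sampling models, resamples those whose candidate solutions reach a rising threshold, and perturbs their parameters by noise of size $\delta_k$. Its convergence theory treats an infinite population. We determine when the finite algorithm brings its threshold within tolerance of the best attainable quantile on every problem. We assume smooth models with periodic parameters, weights that are positive at the threshold, and regular monotone schedules with at least polynomially decaying noise and a mild bound on population growth. Let $\lambda=\lim N_k^{-1}\log\sum_{j\le k}\delta_j^2$, with $\lambda=0$ if the sum is bounded. With equal weights above the threshold, the algorithm converges if $\lambda>2$ and can fail if $\lambda<2$. With strictly increasing weights, it converges on every problem if and only if $\lambda=\infty$. Thus a fixed population suffices exactly when $\sum\delta_k^2=\infty$, and a polynomially growing population never gives a guarantee. The same analysis yields a well-specified state-space model in which a bootstrap particle filter with slowly vanishing parameter noise has a long-run error that does not tend to zero as the number of particles grows.

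## 1 INTRODUCTION

We study the maximization of an objective function that is available only through evaluations and may have many local optima. Model-based methods, such as the cross-entropy method (Rubinstein and Kroese 2004) and model reference adaptive search (Hu et al. 2007), draw candidate solutions from one parameterized distribution and move it toward the better candidates. Chen and Zhou (2013) proposed to keep a *population* of such distributions, so that several promising regions can be searched at once. Their algorithm PMO-SMC treats the best parameter as an unknown and estimates it by sequential Monte Carlo (SMC), with a diminishing artificial noise (Liu and West 2001).

The theorems of Chen and Zhou concern the exact posterior distributions. Related analyses of artificial parameter noise likewise treat the exact recursion, or let the number of particles grow at a fixed horizon (Ionides et al. 2015, Gerber and Douc 2022, Chen et al. 2024). They do not say how the population size and the noise should be chosen together. It is natural to expect that a larger population can only help. Convergence proofs for single-model methods often use polynomially growing samples (Hu et al. 2012), and Chen et al. (2024) conjecture that the particle error is of order $N^{-1/2}$ uniformly in time when the noise vanishes slowly enough. We show that this expectation is wrong for PMO-SMC.

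The closest earlier results on finite algorithms are the cooling theorem of Hajek (1988) for simulated annealing, whose critical constant depends on the objective, and the theorem of Cerf (1998) for genetic algorithms on a finite set with increasing selection pressure. We borrow several ideas. Population size is known to act as an inverse temperature in models of evolution (Sella and Hirsh 2005, Champagnat and Lambert 2007), and Champagnat and Hass (2025) average over the spread of a population to find the motion of its mean. We do the averaging with perturbed test functions (Kushner 1984). Bounding relaxation times by the oscillation of a potential goes back to Holley and Stroock (1988). Two of our counterexamples use the fact that state-dependent noise creates transport (Landauer 1975, Büttiker 1987).

Under the assumptions of section 3.1, our contributions are (1) a critical population growth rate for equal weights, with a constant that holds for all objectives, smooth model families and dimensions; (2) a necessary and sufficient condition for the strictly increasing weights assumed by Chen and Zhou; and, in a separate filtering setting, (3) a model for which the conjectured time-uniform error bound fails.

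Section 2 describes the algorithm. Section 3 states the results and proves convergence. Section 4 constructs the counterexamples, and section 5 concludes.

## 2 PROBLEM FORMULATION

Let $H$ be a bounded measurable function on a compact subset $\mathscr X$ of a Euclidean space. The models are densities $f(\cdot;\theta)$ on $\mathscr X$, with laws $P_\theta$. To avoid boundary rules, we take $\theta$ in the torus $\Theta=(\mathbb R/\mathbb Z)^m$. A family indexed by a box can be put in this form by writing each coordinate as a rescaled cosine of an angle.

Fix $\rho\in(0,1)$, $\varepsilon>0$, and a weight function $\varphi$ that vanishes on $(-\infty,0)$. The following is Algorithm 1 of Chen and Zhou (2013), with a variable population size and a convention for the case in which all weights vanish.

**Algorithm 1 (PMO-SMC)**

1. Initialization: Draw $\theta_1^1,\dots,\theta_1^{N_1}$ independently from an initial distribution. Set $k=1$.
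2. Sampling: Draw $x_k^i\sim f(\cdot;\theta_k^i)$ independently.
3. Observation: Let $\hat\gamma_k$ be the $\lceil\rho N_k\rceil$-th largest value $H(x_k^i)$. Set $y_k=\hat\gamma_k$ if $k=1$ or $\hat\gamma_k\ge y_{k-1}+\varepsilon$. Otherwise set $y_k=y_{k-1}$.
4. Updating: Set $W_i=\varphi(H(x_k^i)-y_k)$ and $w_i=W_i/\sum_jW_j$. If all $W_j$ vanish, set $w_i=1/N_k$.
5. Resampling: Draw $N_{k+1}$ parents independently from the current models with probabilities $w_i$.
6. Evolution: Add to each parent an independent vector, uniform on $[-\delta_k,\delta_k]^m$, to obtain the models $\theta_{k+1}^i$. Increase $k$ and go to step 2.

The threshold changes finitely often, so it has a final value $y_\infty$. The best quantile offered by the model family is
$$\gamma^*=\sup\{y:\ P_\theta(H\ge y)>\rho\text{ for some }\theta\}.$$
We say that the algorithm *converges* if
$$y_\infty\ge\gamma^*-\varepsilon\quad\text{almost surely}.\tag{1}$$
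If some model gives probability more than $\rho$ to the $\varepsilon$-optimal solutions, then (1) implies that eventually every candidate with $W_i>0$ is $2\varepsilon$-optimal. As in Hajek's theorem, the criterion concerns the state of the algorithm and not the best point ever sampled.

## 3 FINITE-POPULATION MODEL-BASED OPTIMIZATION

### 3.1 Main Results

Write $t_k=\sum_{j\le k}\delta_j^2$.

**Assumption 1** The map $\theta\mapsto f(\cdot;\theta)$ is infinitely differentiable from $\Theta$ to $L^1(\mathscr X)$.

**Assumption 2** The function $\varphi$ is nondecreasing on $[0,\infty)$, and $\varphi(0)>0$.

**Assumption 3** The sequence $N_k$ is nondecreasing and $\delta_k>0$ is nonincreasing. For some $s\in(0,1)$, we have $\delta_k=O(k^{-s})$ and $\log N_k=o(k^s)$.

**Assumption 4** If $t_k\to\infty$, then $\delta_k=O(\delta_{2k})$ and $\lambda=\lim_k(\log t_k)/N_k$ exists in $[0,\infty]$. If $t_k$ is bounded, we set $\lambda=0$.

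Assumption 1 excludes degenerate models but asks nothing of $H$. It allows models with small supports, so the optimum may be impossible to sample until the population has traveled to it. Assumption 2 covers the strictly increasing weights in the theory of Chen and Zhou, and also *flat* weights, for which $\varphi$ is constant on $[0,\infty)$. It does not cover the choice $\varphi(z)=z$ in their experiments. We normalize $\varphi(0)=1$. Assumptions 3 and 4 cover power-law and geometric noise, combined with constant, logarithmic or polynomial population sizes.

A *problem* consists of an objective, a model family satisfying Assumption 1, and an initial distribution.

**Theorem 1** Let Assumptions 2–4 hold and let $\varphi$ be flat. If $\lambda>2$, PMO-SMC converges on every problem. If $\lambda=2$, it converges on every problem with $f>0$. If $\lambda<2$, there is a problem on which it does not converge.

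**Theorem 2** Let Assumptions 2–4 hold and let $\varphi$ be strictly increasing on $[0,\infty)$. Then PMO-SMC converges on every problem if and only if $\lambda=\infty$.

The counterexamples use step objectives, one-dimensional location families and a uniform initial distribution. They can be chosen with $f>0$ whenever $\liminf N_k/\log k>0$. This gives a complete answer for positive densities and the usual schedules.

**Corollary 1** Let Assumption 2 hold. Let $\delta_k=\delta k^{-a}$ with $a>0$, or let $\delta_k$ decay geometrically, in which case put $a=\infty$. Let $N_k$ be nondecreasing and polynomially bounded, with $N_k/\log k\to\kappa\in[0,\infty]$. Then PMO-SMC converges on every problem with $f>0$ if and only if
$$\kappa\le\max(\tfrac12-a,0)\quad\text{for flat }\varphi,\qquad\qquad\kappa=0\quad\text{for strictly increasing }\varphi.$$

The effect behind Theorem 2 also arises in parameter estimation. Consider the bootstrap filter with $N$ particles and multinomial resampling at every step. Its parameters are perturbed by $\delta_k$ times a standard normal or Student variable, conditioned to remain in the parameter interval. The Student law has a fixed number $\nu>3$ of degrees of freedom, and the choice between the two laws may depend on $k$. Let $\hat\theta_k$ be the weighted mean of the parameters.

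**Theorem 3** There is a well-specified state-space model with parameter in $[-1,1]$, three hidden states, binary observations and smooth positive probabilities, with the following properties. The true value $0$ is the only parameter that gives the law of the data. For every sufficiently large $N$ and every positive sequence $\delta_k\to0$ with $\sum\delta_k^2=\infty$,
$$\liminf_{k\to\infty}\mathbb P(|\hat\theta_k|\le1/8)\le e^{-N}.$$

Chen et al. (2024, section 2.2) conjecture that, for slowly vanishing noise, the conditional mean error is at most $C_k/\sqrt N+\epsilon_k$, with $C_k$ bounded in probability and $\epsilon_k\to0$ in probability. Such a bound would imply $\lim_N\liminf_k\mathbb P(|\hat\theta_k|\le1/8)=1$. It therefore fails for this model and filter, however slowly the noise vanishes. We have not checked the model against the technical assumptions in their appendix.

### 3.2 Motion of the Population

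The *frozen chain* is Algorithm 1 with the threshold held at a fixed value $y$. For $W=\varphi(H(x)-y)$, put
$$p(\theta)=P_\theta(W>0),\qquad L(\theta)=\mathbb E_\theta W,\qquad M(\theta)=\mathbb E_\theta W^2.$$
The nonzero weights lie in some interval $[1,\Lambda]$. Positive constants $c,C$ may depend on the problem, the algorithm's settings and $y$, but not on $k$ or $N$. We write $\Pi(N)$ for a bound of the form $CN^C$. All of these may change from line to line.

Consider $N$ models $\theta^1,\dots,\theta^N$. The expectations $\mathbb Ew_i$ and $\mathbb Ew_iw_j$ are smooth functions of the models. Since $0\le w_i\le1$, Assumption 1 bounds each of their partial derivatives by a constant depending only on its order. At the configuration where all models equal $\theta$, define
$$\alpha(\theta)=N\nabla_{\theta^1}\mathbb Ew_1,\qquad\chi(\theta)=\mathbb E\sum_iw_i^2,\qquad\mu=\alpha/\chi,\qquad\mathcal L=\tfrac12\Delta+\mu\cdot\nabla.$$
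As $\chi\ge1/N$, the derivatives of $\mu$ of any fixed order are bounded by $\Pi(N)$.

A population of small diameter $D$ can be lifted to $\mathbb R^m$. Let $\bar\theta$ be its mean and $S=(N-1)^{-1}\sum_i(\theta^i-\bar\theta)(\theta^i-\bar\theta)^T$, with $S=0$ if $N=1$. To a smooth function $\psi$ we attach
$$\Psi=\frac1N\sum_i\psi(\theta^i)+\mu(\bar\theta)^TS\,\nabla\psi(\bar\theta).\tag{2}$$

**Lemma 1** Consider one iteration of the frozen chain with unchanged size $N$ and noise $\delta$, where $D+\delta$ is small. Put $\sigma^2=\delta^2/3$. Let $G$ bound the derivatives of $\psi$ of orders one to three within distance $D+\sqrt m\,\delta$ of $\bar\theta$. Then the next value $\Psi^+$ satisfies
$$\big|\mathbb E\Psi^+-\Psi-\sigma^2\mathcal L\psi(\bar\theta)\big|\le\Pi(N)(D+\delta)^3G.$$

*Proof.* For $N=1$ this is Taylor's formula, so let $N\ge2$. When all models coincide, $\mathbb Ew_i=1/N$. By symmetry, the gradient of $\mathbb Ew_i$ in $\theta^j$, $j\ne i$, is then $-\alpha/(N(N-1))$. Hence, with $\alpha$ and $\chi$ evaluated at $\bar\theta$,
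$$\mathbb Ew_i=\frac1N+\frac{\alpha\cdot(\theta^i-\bar\theta)}{N-1}+O(N^2D^2),\qquad\mathbb Ew_iw_j=\frac{1-\chi}{N(N-1)}+O(ND)\quad(i\ne j).$$
The first term of (2) has next expectation $\sum_i\mathbb Ew_i\,\mathbb E\psi(\theta^i+\Gamma)$, where $\Gamma$ is the perturbation. Up to the stated error, its mean increment is therefore $\frac12\sigma^2\Delta\psi+\alpha^TS\nabla\psi$.

Given the weights, the new models are independent and identically distributed. Thus
$$\mathbb ES^+=\sigma^2I+\frac12\sum_{i,j}\mathbb E[w_iw_j](\theta^i-\theta^j)(\theta^i-\theta^j)^T=\sigma^2I+(1-\chi)S+O(N^3D^3).$$
The mean moves by $O(D+\delta)$, and $S^+=O((D+\delta)^2)$. So the second term of (2) has mean increment $\mu^T(\sigma^2I-\chi S)\nabla\psi$, up to the stated error. The terms in $S$ cancel because $\chi\mu=\alpha$. ∎

**Lemma 2**

(a) $|\mu|\le CN$ on $\Theta$.

(b) On compact subsets of $\{L>0\}$, we have $\mu=NL\nabla L/M+O(1)$.

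(c) If $\varphi$ is flat, then $\mu=\nabla U$, where $\max U-\min U\le N(1-\min p)+1+2\log N$.

*Proof.* Put $g(x)=N\,\mathbb E[w_1\mid x^1=x]$, so that $\alpha=\int g\nabla f\,dx$.

(a) Let $A=\{H\ge y\}$. For every measurable $A'\subset A$, the function $\theta\mapsto P_\theta(A')$ is nonnegative and has uniformly bounded Hessian. Its gradient is thus at most $C\sqrt{P_\theta(A')}$. Splitting $A$ by the sign of each partial derivative gives $\int_A|\nabla f|\le C\sqrt p$. Off $A$, the function $g$ is a constant at most $1$, and $\int\nabla f=0$. In particular, $\alpha=0$ where $p=0$.

Where $p>0$, put $Q=1-(1-p)^N$. On $A$ we have $g\le\Lambda N\,\mathbb E(1+\mathrm{Bin}(N-1,p))^{-1}=\Lambda Q/p$. Hence $|\alpha|\le CQ/\sqrt p$. If $B$ counts the nonzero weights, the Cauchy–Schwarz inequality gives
$$\chi\ge\mathbb E[1/B;\,B\ge1]\ge Q^2/(Np).\tag{3}$$
Taking the geometric mean with $\chi\ge1/N$, we get $\chi\ge Q/(N\sqrt p)$. This proves (a).

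(b) The average weight $\bar W$ is at least $L/2$ outside an event of exponentially small probability. Given $x^1$, the first two moments of $\bar W-L$ are $O(1/N)$. Expanding $Nw_1=W_1/\bar W$ and its square gives $g=W/L+O(1/N)$ and $N\chi=M/L^2+O(1/N)$.

(c) For flat weights, $\chi$ is a function of $p$. Also $g=Q/p$ on $A$ and $g=(1-p)^{N-1}$ off $A$. Therefore
$$\mu=\frac{1-(1-p)^{N-1}}{p\,\chi(p)}\,\nabla p.$$
The coefficient is a smooth nonnegative function of $p\in[0,1]$. It is at most $N^2$, and by (3) at most $N/Q\le N+1/p$. Integrate it, using the first bound for $p\le N^{-2}$. ∎

Part (c) explains the constant $2$. With flat weights, the mean behaves like a diffusion with invariant density roughly $e^{2Np}$. Since $p$ is a probability, no objective can create a barrier much higher than $2N$.

To use Lemma 1, we need the diameter to stay small. We first record a comparison. Suppose that the law of $W_i$ is obtained from that of $W_j$ by moving mass $q\ge0$ from $0$ to $1$. Then
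$$\mathbb Ew_i-\mathbb Ew_j\ge q/(\Lambda N).\tag{4}$$
Indeed, let $T$ be the sum of the other weights and $F(z,z')=(z-z')/(z+z'+T)$, with $0/0=0$. By antisymmetry, the left side equals $q\,\mathbb E[F(1,W_j)-F(0,W_j)]$. The difference inside is at least $1/(1+W_j+T)$.

Call the population *tight* at iteration $k$ if its diameter is at most $\delta_k^{3/4}$.

**Lemma 3** Suppose that $t_k\to\infty$ and $N_k=O(\log k)$, and let $n=\lfloor k^{s/5}\rfloor$. For large $k$, given the population at iteration $k-n$, the frozen chain is tight at $k$ with probability at least $1-\exp(-k^{s/6})$ in each of these cases: (a) $\varphi$ is flat; (b) the population is tight at $k-n$; (c) $N_k=o(\log k)$.

*Proof.* If all models at $k$ have a common ancestor at $k-n$, their diameter is at most $Cn\delta_k\le\delta_k^{3/4}$. We bound the probability that they do not. Put $N=\max(N_k,2)$.

In cases (a) and (b), divide the $n$ iterations into blocks of length $4N^3$. Within a block, compare the chain with a modified one. In case (a), every model samples from the density of its ancestor at the start of the block. In case (b), all models sample from the density of one such ancestor. Each density changes by $O(k^{-3s/4})$ in total variation, so the two genealogies can be coupled to agree with probability $1-o(1/N)$.

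In the modified chain, follow the fraction $z$ of descendants of one starting model. In case (a), choose a model with the largest $p$. By (4) or by symmetry, the total normalized weight of this family has mean at least $z$. Binomial resampling then gives
$$\mathbb Ez^+\ge z,\qquad\mathbb E(z^+)^2\ge z^2+z(1-z)/N.$$
Until $z$ reaches $0$ or $1$, we have $z(1-z)\ge1/(2N)$. The mean absorption time is thus at most $2N^2$, and absorption fails within the block with probability at most $1/(2N)$. Since $\mathbb Ez\ge1/N$, the family takes over with probability at least $1/(2N)$. In the original chain, each block therefore produces a common ancestor with conditional probability at least $1/(4N)$. This gives the bound.

In case (c), while at least two families remain, the lightest has weight at most $1/2$ and disappears in one iteration with probability at least $2^{-N}$. Each block of length $2N2^N=k^{o(1)}$ therefore produces a common ancestor with conditional probability at least $1/2$. ∎

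### 3.3 Convergence Analysis

Escape from a local optimum can take about $e^{2N}/\delta^2$ iterations. An ordinary diffusion approximation is not accurate for that long. We instead construct a test function whose derivatives are controlled, point by point, by the size of its drift. The errors in Lemma 1 can then be absorbed at every step.

**Lemma 4** Let $U$ be a smooth function on $\Theta$ whose derivatives of orders one to four are bounded by $\Pi(N)$. Let $h$ be a fixed smooth function of mean zero, and let $\psi$ solve
$$\operatorname{div}(e^{2U}\nabla\psi)=h.\tag{5}$$
Then $|\nabla^j\psi|\le\Pi(N)e^{-2U}$ everywhere, for $j=1,2,3$.

*Proof.* A smooth solution exists because $h$ has mean zero. Choose $r=1/\Pi(N)\le1/4$ so that $r^j|\nabla^jU|\le1$ for $1\le j\le4$. Fix $\theta_0$, put $A=e^{2U(\theta_0)}$, and let $B$ be the ball of radius $r$ about $\theta_0$. On $B$, the function $e^{2U}$ is within a constant factor of $A$.

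Write (5) as $\Delta\psi+2\nabla U\cdot\nabla\psi=e^{-2U}h$ and rescale $B$ to the unit ball. The coefficients are then bounded in $C^2$. Interior elliptic estimates (Gilbarg and Trudinger 2001, chapters 6 and 8) bound the first three derivatives of a solution at the center by its $L^2$ norm plus the $C^2$ norm of the right side. Subtracting the mean of $\psi$ and using Poincaré's inequality, we obtain
$$r^{j-1}A|\nabla^j\psi(\theta_0)|\le C\Big(r^{-m}\int_BA^2|\nabla\psi|^2\Big)^{1/2}+Cr,\qquad j=1,2,3.\tag{6}$$

Let $F=\max_\Theta e^{2U}|\nabla\psi|$. The oscillation $\omega$ of $\psi$ on $B$ is at most $CrF/A$. Multiply (5) by $\min\{(\psi-\min_B\psi)_+,\omega\}$ and integrate by parts over $\Theta$. The resulting energy density is nonnegative and equals $e^{2U}|\nabla\psi|^2$ on $B$. Therefore
$$A\int_B|\nabla\psi|^2\le C\omega\le CrF/A.$$
Choose $\theta_0$ where $F$ is attained. Then (6) with $j=1$ gives $F\le C(r^{1-m}F)^{1/2}+Cr$, so $F\le Cr^{1-m}$. Applying (6) at an arbitrary point finishes the proof. ∎

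*Proof of convergence in Theorems 1 and 2.* In all the cases concerned, $t_k\to\infty$ and $N_k=O(\log k)$. Fix $y<\gamma^*-\varepsilon$ and an open ball $\mathcal B\subset\Theta$. We show that the frozen chain is almost surely tight with $\bar\theta\in\mathcal B$ infinitely often.

For each $N$, we construct functions $\psi$ and $g\ge1$ such that
$$\mathcal L\psi\ge g/2\ \text{ off }\mathcal B,\qquad|\nabla^j\psi|\le\Pi(N)g\ \ (j=1,2,3),\qquad|\nabla\log g|\le CN,\qquad g\le\Pi(N)e^{c_0N},\tag{7}$$
where $c_0<\lambda$ does not depend on $N$.

For flat weights, take $U$ from Lemma 2(c), normalized by $\max U=0$. Let $\psi$ solve (5) with $h=1$ off $\mathcal B$, and put $g=e^{-2U}$. Then $\mathcal L\psi=gh/2$, and (7) holds with $c_0=2(1-\min p)\le2$. If $f>0$, then $\min p>0$ and $c_0<2$.

For general weights and $\lambda=\infty$, choose a smooth $h:\Theta\to[0,1]$ with no critical point outside $\mathcal B$. An average of functions of single coordinates will do, each with just two critical points, both close to the corresponding coordinate of the center of $\mathcal B$. By Lemma 2(a), $\psi=g=e^{c_0Nh}$ satisfies (7) when $c_0$ is large.

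By Lemma 3(a) or (c) and the Borel–Cantelli lemma, the chain is eventually tight. Let $E$ be the event that it is tight with $\bar\theta\notin\mathcal B$ at every iteration from a large $k_1$ on. At such an iteration $j$, if the population size does not change, Lemma 1 and (7) give
$$\mathbb E\Psi^+-\Psi\ge g(\bar\theta)\big(\delta_j^2/6-\Pi(N_j)\delta_j^{9/4}\big)\ge\delta_j^2/12.$$
The population size takes at most $N_k$ values up to iteration $k$. So for large $k$ there is an interval in $[k_1,k]$ on which it is constant and $\sum\delta_j^2\ge t_k/(2N_k)$. Run the chain on this interval, stopping when tightness fails or $\bar\theta\in\mathcal B$. Up to and including that time, $\Psi$ stays in an interval of length $\Pi(N_k)e^{c_0N_k}$. Optional stopping gives
$$\mathbb P(E)\le\Pi(N_k)e^{c_0N_k}/t_k.$$
The right side tends to zero because $c_0<\lambda$. This proves the recurrence claim.

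Since $y+\varepsilon<\gamma^*$, there is a ball on which $P_\theta(H\ge y+\varepsilon)\ge\rho'$ for some $\rho'>\rho$. Taking $\mathcal B$ concentric with it and smaller, we see that the whole population lies in this ball infinitely often. At each such iteration, $\hat\gamma_k\ge y+\varepsilon$ with conditional probability at least
$$\inf_N\mathbb P(\mathrm{Bin}(N,\rho')\ge\rho N)>0.$$
By the conditional Borel–Cantelli lemma, this eventually happens.

Finally, condition PMO-SMC on its history up to any iteration with $y_k<\gamma^*-\varepsilon$. It agrees with the corresponding frozen chain until its threshold changes, so the threshold almost surely changes again. This proves (1). ∎

## 4 COUNTEREXAMPLES

In sections 4.1 and 4.2, we take $\mathscr X=\Theta=\mathbb R/\mathbb Z$, a uniform initial distribution, and
$$f(x;\theta)=(1-\eta)K(x-\theta)+\eta.$$
Here $K$ is a smooth even density supported in $[-0.05,0.05]$. We take $\eta=0$ in general. If $\liminf N_k/\log k>0$, we may take any sufficiently small $\eta>0$.

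The objective equals $2+\varepsilon$ on $[0.4,0.6]$ and takes values in $\{0,1,1+\varepsilon/2\}$ elsewhere, with $P_0(H=1)>0$. Thus $\gamma^*-\varepsilon=2$. We show that $y_\infty=1$ with positive probability.

For every $k_0$, there is positive probability that all models up to iteration $k_0$ lie within $\delta_{k_0}$ of $0$ and all earlier candidates have value $1$. We condition on this event, with $k_0$ large. While all models lie in $Z=[-0.35,0.35]$, the threshold changes at iteration $k$ with probability at most $2^{N_k}\eta^{\rho N_k}$. These bounds are summable by the choice of $\eta$. It therefore suffices to prove *trapping*: for arbitrarily large $k_0$, the frozen chain with $y=1$ stays in $Z$ forever with probability at least $1/2$.

We use two objectives.

(1) *Plateau.* Let $H=1$ on $A=[-0.1,0.1]$, and $H=0$ at all other points outside $[0.4,0.6]$. Let $K$ be constant on a central interval of mass $0.9$.

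(2) *Sawtooth.* Let $H$ alternate among $0$, $1$ and $1+\varepsilon/2$ on $[-0.3,0.3]$, in proportions chosen below, and let it vanish at all other points outside $[0.4,0.6]$.

### 4.1 The Case $0<\lambda<\infty$

Here $t_k\to\infty$ and $N_k\sim(\log t_k)/\lambda$. Define
$$u(\theta)=-2\int_0^\theta LL'/M.$$

**Lemma 5** Let $0<d<\lambda/7$ and $0<\ell\le1/4$. Suppose that $L>0$ on $[-\ell,\ell]$, that $u(\pm\ell)>\lambda+3d$, and that $u(\theta')\ge u(\theta)-d$ whenever $\theta$ lies between $0$ and $\theta'\in[-\ell,\ell]$. Then trapping holds.

*Proof.* Put $v=-2\int_0^\theta\mu$. By Lemma 2(b), $v=Nu+O(1)$ on a neighborhood of $[-\ell,\ell]$. Choose $r\in(0,\ell)$ with $u\le d$ on $[-r,r]$. Choose a smooth odd function $J$ with $J(\theta)\ge c\theta$ on $[0,\ell]$ and $J'=-1$ on $[r,\ell]$. Set
$$\psi(\theta)=1+\int_0^\theta e^vJ,\qquad\text{so that}\qquad\mathcal L\psi=\tfrac12e^vJ'.$$
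The first three derivatives of $\psi$ are at most $\Pi(N)e^v$. Moreover,
$$cN^{-2}e^v\le\psi\le Ce^{v+dN}.$$
The upper bound follows from the hypothesis on $u$. For the lower bound, use $|v'|\le CN$ and integrate over the last stretch of length $1/N$, or use $\psi\ge1$ if $|\theta|<1/N$. Consequently, for large $k$, $\Psi$ is within a factor $2$ of $\psi(\bar\theta)$ at a tight iteration and at the next one.

Stop the chain when it is not tight or $|\bar\theta|\ge\ell$. Before then, at an iteration with unchanged size, Lemma 1 gives
$$\mathbb E\Psi^+-\Psi\le\sigma^2\big(e^{2dN}-e^{-2dN}\Psi\big).\tag{8}$$
Indeed, the left side is at most $-\sigma^2e^v/4$ if $|\bar\theta|\ge r$. Otherwise it is at most $C\sigma^2e^{dN}$, and $\Psi\le Ce^{dN}$. When the size increases from $N$ to $N'$, the function $v$ changes by $O(N'-N)$ and the mean moves by $O(\delta_k^{3/4})$. So $\Psi$ grows by a factor at most $e^{C(N'-N)}$.

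Let epoch $i$ consist of the iterations with $e^i\le t_k<e^{i+1}$, and let $k_0$ begin an epoch. Throughout epoch $i$, we have $N_k=(1+o(1))i/\lambda$. Size changes therefore occupy $o(i)$ iterations of the epoch and contribute a total factor $e^{o(i)}$.

Let $X_i$ be the expectation of $\Psi$ at the start of epoch $i$, restricted to the event that the chain has not stopped. Put $b=d/\lambda<1/7$. Iterating (8),
$$X_{i+1}\le e^{o(i)}\Big(X_i\exp\big(-ce^{(1-3b)i}\big)+e^{6bi}\Big).$$
Initially $\Psi\le4$, so induction gives $X_i\le e^i$ when $k_0$ is large.

Put $u_*=\min\{u(-\ell),u(\ell)\}$. At an exit from $(-\ell,\ell)$, we have $\Psi\ge e^{Nu_*}/\Pi(N)$. By (8) and optional stopping, the probability of an exit in epoch $i$ is at most
$$e^{o(i)}\big(X_i+e^{(1+3b)i}\big)e^{-iu_*/\lambda}.$$
This is summable because $u_*>\lambda+3d$.

It remains to consider a first loss of tightness at iteration $k$. With $n$ as in Lemma 3, it is impossible if $k-n<k_0$, since the diameter is then $O(n\delta_k)$. Otherwise Lemma 3(b) gives a summable bound. The probability of ever stopping thus tends to zero as $k_0\to\infty$. ∎

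*Flat weights, $0<\lambda<2$.* Use the plateau. Here $L=M=p$, so $u=2(p(0)-p)$. This function is nondecreasing in $|\theta|$ on $Z$, from $0$ to $2(1-\eta)$. For small $\eta$ and $d$, we can choose $\ell$ so that Lemma 5 applies.

*Strictly increasing weights, $0<\lambda<\infty$.* The values $0$, $1$ and $1+\varepsilon/2$ receive three distinct weights. As their probabilities range over the open simplex, $(L,M)$ ranges over an open triangle, and the correspondence is affine and invertible.

Take a circle in this triangle so small that $\oint|2L\,dL/M|<d/2$, where $d=\lambda/8$. Since $\partial_M(-2L/M)=2L/M^2>0$, Green's theorem shows that
$$\oint-2L\,dL/M>0$$
for one orientation of the circle. Choose smooth probabilities $\pi_0(\theta),\pi_1(\theta),\pi_2(\theta)$ for the three values so that $(L,M)$ lies on the circle at angle $R\theta^2$ in that orientation. The corresponding $u$ gains a fixed amount on every turn, and never falls by more than $d/2$ as $|\theta|$ increases. For large $R$, the hypotheses of Lemma 5 hold with room to spare, with $\ell=1/4$.

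We now realize these probabilities approximately. Take $K$ narrow enough that $K*\pi_j$ is close to $\pi_j$ in $C^1[-\ell,\ell]$. Cut $[-0.3,0.3]$ into short cells, and assign the three values within each cell in the proportions given by $\pi_j$ at its center. As the cells shrink, the convolutions of $K$ with the three indicator functions converge to $K*\pi_j$ in $C^1[-\ell,\ell]$. For short cells and small $\eta$, Lemma 5 applies to this sawtooth objective.

### 4.2 The Case $\lambda=0$

The population may now be too large for Lemma 1, so we argue directly. We use the plateau, with any $\varphi$ satisfying Assumption 2.

Put $\zeta=1-K*\mathbf 1_A$. This function is locally affine, with nonzero slope, where $0.05<\zeta<0.95$. It equals $1$ on the *floor* $\{|\theta|\ge0.15\}$. On $Z$, the law of the weight is
$$(1-\eta)\,\mathrm{Bernoulli}(1-\zeta(\theta))+\eta\,\pi$$
for a fixed law $\pi$. We use this formula on the whole circle, which does not alter the chain before a model leaves $Z$.

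Let $z_k$ be the average of $\zeta$ over the parents drawn at iteration $k$. Then $z_{k_0}=0$. Stop when $z_k>0.4$. Until then, for small $\eta$ and large $k_0$, the models have average success probability $p$ at least $1/2$.

*Selection.* Fix such a population of $N$ models. Let $e_i$ be the deviation of $\zeta(\theta^i)$ from its population average, and put $V=N^{-1}\sum e_i^2$. Let $X$ be the change of this average caused by resampling. By (4),
$$\mathbb EX=\frac1{2N}\sum_{i,j}(\mathbb Ew_i-\mathbb Ew_j)(e_i-e_j)\le-cV.\tag{9}$$
Put $T=\sum W_i$ and write $X=X_1+X_2+X_3$, where
$$X_1=\frac{\sum W_ie_i}{\max(T,N/4)},\qquad X_2=\Big(X-\sum w_ie_i\Big)\mathbf 1_{\{T\ge N/4\}}.$$
For $0\le\beta\le N/64$, each term satisfies $\mathbb Ee^{\beta(X_j-\mathbb EX_j)}\le e^{C\beta^2V/N}$, for the following reasons.

- Changing $W_i$ changes $X_1$ by at most $C(|e_i|+\sqrt V)/N$. The squares of these bounds sum to at most $CV/N$, so the bounded differences inequality applies (McDiarmid 1989).
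- Given weights with $T\ge N/4$, the term $X_2$ is an average of at least $N$ independent centered variables, bounded by $1$ and with variance at most $4\Lambda V$.
- The term $X_3$ vanishes unless $T<N/4$, which has probability at most $e^{-N/8}$. Also $|X_3|\le2\min(1,\sqrt{NV})$. Its centered exponential moment is thus at most $1+4\beta^2NVe^{4\beta-N/8}$.

Hölder's inequality and (9) now give, when $\beta/N$ is small enough,
$$\mathbb Ee^{\beta X}\le e^{-c\beta V}.\tag{10}$$

*Perturbation.* Start from $N=N_{k+1}$ parents whose $\zeta$-values have mean $z_k\le0.4$ and variance $V_0$. Write $\delta=\delta_k$. Let $Y$ be the change in the mean caused by the perturbation, and let $V$ be the variance after it. Then
$$|Y|\le C\delta,\qquad|\mathbb EY|\le C\delta^2,\qquad\mathbb EY^2\le C(\delta^2/N+\delta^4),\qquad|\sqrt V-\sqrt{V_0}|\le C\delta.$$
Suppose that $N\ge2$ and that $\delta$, $\beta\delta$ and $\beta/N$ are small. We claim that
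$$\mathbb Ee^{\beta(z_{k+1}-z_k)}\le\mathbb Ee^{\beta Y-c\beta V}\le1+C\beta\delta^2\,\mathbf 1_{\{z_k<0.1\}}.\tag{11}$$
The first inequality is (10). We always have $\mathbb Ee^{\beta Y}\le1+C\beta\delta^2$, which settles the case $z_k<0.1$. If $V_0\ge R\delta^2$ for a large constant $R$, then $V\ge R\delta^2/2$, and the middle term of (11) is at most $1$.

In the remaining case, $0.1\le z_k\le0.4$ and $V_0<R\delta^2$. By Chebyshev's inequality, all but a fraction $O(\delta^2)$ of the parents have $\zeta\in[0.06,0.94]$, where $\zeta$ is affine. Hence $\mathbb EY=O(\delta^4)$. Independence of the perturbations gives $\mathbb EV\ge c\delta^2$, and also $V=O(\delta^2)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the middle term of (11) is at most
$$1-c\beta\delta^2+C\beta\delta^4+C\beta^2(\delta^2/N+\delta^4)\le1.$$
This proves (11).

*The population average.* If $t_k$ is bounded, (9) gives $\mathbb Ez_{k+1}\le z_k+C\delta_k^2$, conditionally on the past. By optional stopping, the probability of ever exceeding $0.4$ tends to zero as $k_0\to\infty$.

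If $t_k\to\infty$, apply (11) with $\beta=5\log t_{k+1}$. This is allowed because $\lambda=0$ and $\beta=O(\log k)$. For $\Phi_k=t_k^{5z_k-2}$, we obtain, before stopping,
$$\mathbb E\Phi_{k+1}\le\Phi_k+C\delta_k^2\,t_{k+1}^{-3/2}\log t_{k+1}.$$
The last terms are summable, $\Phi_{k_0}=t_{k_0}^{-2}$, and $\Phi_k\ge1$ at stopping. Again the probability of stopping tends to zero.

*Individual lineages.* A few models might cross the floor while the average stays small. Consider a model on the floor, and let $B$ count the nonzero weights among the others. Before stopping, $\mathbb EB\ge N/4$, so
$$\mathbb E\frac1{1+B}=\int_0^1\mathbb Ex^B\,dx\le\frac1{\mathbb EB}\le\frac4N.$$
The model itself has nonzero weight with probability at most $\eta$, and all weights vanish with probability at most $e^{-1/2}$. Its mean normalized weight is therefore at most $(4\eta\Lambda+e^{-1/2})/N\le3/(4N)$ for small $\eta$. So the expected fraction of lineages that remain on the floor shrinks by a factor $3/4$ per iteration.

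A model outside $Z$ at iteration $k$ has had its ancestors on the floor for at least $ck^s$ consecutive iterations, all after $k_0$. The probability that such a model exists before stopping is at most $N_k(3/4)^{ck^s}$, which is summable by Assumption 3. Trapping follows, and the proofs of Theorems 1 and 2 are complete. ∎

*Proof of Corollary 1.* Suppose that $\kappa=0$, $f>0$ and the threshold is $y<\gamma^*-\varepsilon$. Each candidate reaches $y+\varepsilon$ with probability at least some $p_0>0$. Since $\sum p_0^{N_k}=\infty$, the threshold almost surely changes again. If $\kappa>0$, Assumptions 3 and 4 hold with $\lambda=\max(1-2a,0)/\kappa$, and the counterexamples allow $\eta>0$. Theorems 1 and 2 then give the result. ∎

### 4.3 Parameter Estimation

*Proof of Theorem 3.* Let the hidden states $X_k$ be independent, with values in $\{1/4,1/2,3/4\}$, and let $Y_k$ be Bernoulli with mean $X_k$. The mean $L$ and variance $V$ of the hidden state are smooth coordinates on the open simplex of its laws. We specify the model by a smooth curve $\theta\mapsto(L,V)$ such that $L-1/2$ has the sign of $\theta$. The data are then fair coin flips, and only $\theta=0$ gives their law.

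The observations are independent, so the particle parameters form a Markov chain. Define $\alpha$, $\chi$ and $\mu$ as before, now averaging over the observation too. Applying the expansions in Lemma 2(b) to each value of the observation gives
$$v:=-2\int_0^\theta\mu=Nu+O(1),\qquad u(\theta)=-\int_0^\theta\frac{d\log(L(1-L))}{1+\frac V2\big(L^{-2}+(1-L)^{-2}\big)}.$$
Where $L>1/2$, the coefficient of $dL$ in this integral has nonzero derivative in $V$. Its integral around a small circle in that region is therefore nonzero. Let the curve make many turns around such a circle for $\theta\in[1/2,3/4]$, in the orientation that decreases $u$. With $u_0=\min_{|\theta|\le1/4}u$, we can arrange that $u\le u_0-2$ near $3/4$.

Choose a smooth $J$ supported in $[-0.8,0.8]$, with $J'\ge1$ on $[-1/4,1/4]$ and $J'\ge0$ outside that neighborhood of $3/4$. Let $\psi'=e^vJ$. With constants independent of $N$,
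$$\mathcal L\psi=\tfrac12e^vJ'\ge ce^{Nu_0}\big(\mathbf 1_{\{|\theta|\le1/4\}}-Ce^{-2N}\big).\tag{12}$$

Now fix $N$, and let the constants in the following error terms depend on it. Let $\sigma_k^2$ be the variance of the unconditioned perturbation, which is of order $\delta_k^2$, and let $D_k$ be the diameter of the particles. We claim that
$$\mathbb E\Psi^+-\Psi=\sigma_k^2\mathcal L\psi(\bar\theta_k)+O(D_k^3+\delta_k^3).\tag{13}$$
The perturbations always have third absolute moment $O(\delta_k^3)$. If all particles are at distance at least $0.05$ from the endpoints, the perturbations also have mean $O(\delta_k^3)$ and variance $\sigma_k^2+O(\delta_k^3)$. The expansions in Lemma 1 then give (13). If $D_k>0.05$, the claim holds because $\Psi$ is bounded. Otherwise all particles are within $0.1$ of one endpoint. There $\mathcal L\psi=0$, and $\Psi$ changes only if a perturbation exceeds $0.1$, which has probability $O(\delta_k^3)$.

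All offspring choose the same parent with probability at least $N^{-N}$. Hence $\mathbb ED_{k+1}^3\le(1-c)\mathbb ED_k^3+C\delta_k^3$. It follows that $D_k\to0$ in probability and that $\sum_{j\le k}(\mathbb ED_j^3+\delta_j^3)=o(t_k)$. Summing (13) gives
$$\sum_{j\le k}\sigma_j^2\,\mathbb E\mathcal L\psi(\bar\theta_j)=o(t_k).$$
By (12), $\liminf_k\mathbb P(|\bar\theta_k|\le1/4)\le Ce^{-2N}$, with the constant $C$ of (12). Since $|\hat\theta_k-\bar\theta_k|\le D_k$, the theorem follows for all large $N$. ∎

## 5 CONCLUSION

For smooth models and the schedules of Assumptions 3 and 4, we have determined how fast the population of PMO-SMC may grow without losing global convergence. The population leaves local optima through the randomness of resampling, and a large population suppresses that randomness. With flat weights, the critical size is $\frac12\log\sum_{j\le k}\delta_j^2$, because the barrier is a difference of probabilities. With strictly increasing weights, changes in the variance of the weights can build arbitrarily high barriers, and the size must be of smaller order.

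These results are asymptotic and do not show that small populations perform better on a fixed budget. We have not treated flat weights at $\lambda=2$ when the densities may vanish, degenerate models, weights that vanish at the threshold, or the projection variant PMO-PSMC.

## REFERENCES

Büttiker, M. 1987. "Transport as a Consequence of State-Dependent Diffusion". *Zeitschrift für Physik B* 68:161–167.

Cerf, R. 1998. "Asymptotic Convergence of Genetic Algorithms". *Advances in Applied Probability* 30:521–550.

Champagnat, N., and V. Hass. 2025. "Convergence of Population Processes with Small and Frequent Mutations to the Canonical Equation of Adaptive Dynamics". *Annals of Applied Probability* 35.

Champagnat, N., and A. Lambert. 2007. "Evolution of Discrete Populations and the Canonical Diffusion of Adaptive Dynamics". *Annals of Applied Probability* 17:102–155.

Chen, X., and E. Zhou. 2013. "Population Model-Based Optimization with Sequential Monte Carlo". In *Proceedings of the 2013 Winter Simulation Conference*.

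Chen, Y., M. Gerber, C. Andrieu, and R. Douc. 2024. "Self-Organizing State-Space Models with Artificial Dynamics". arXiv:2409.08928.

Gerber, M., and R. Douc. 2022. "A Global Stochastic Optimization Particle Filter Algorithm". *Biometrika* 109:937–955.

Gilbarg, D., and N. S. Trudinger. 2001. *Elliptic Partial Differential Equations of Second Order*. Berlin: Springer.

Hajek, B. 1988. "Cooling Schedules for Optimal Annealing". *Mathematics of Operations Research* 13:311–329.

Holley, R., and D. Stroock. 1988. "Simulated Annealing via Sobolev Inequalities". *Communications in Mathematical Physics* 115:553–569.

Hu, J., M. C. Fu, and S. I. Marcus. 2007. "A Model Reference Adaptive Search Method for Global Optimization". *Operations Research* 55:549–568.

Hu, J., P. Hu, and H. S. Chang. 2012. "A Stochastic Approximation Framework for a Class of Randomized Optimization Algorithms". *IEEE Transactions on Automatic Control* 57:165–178.

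Ionides, E. L., D. Nguyen, Y. Atchadé, S. Stoev, and A. A. King. 2015. "Inference for Dynamic and Latent Variable Models via Iterated, Perturbed Bayes Maps". *Proceedings of the National Academy of Sciences* 112:719–724.

Kushner, H. J. 1984. *Approximation and Weak Convergence Methods for Random Processes*. Cambridge, MA: MIT Press.

Landauer, R. 1975. "Inadequacy of Entropy and Entropy Derivatives in Characterizing the Steady State". *Physical Review A* 12:636–638.

Liu, J., and M. West. 2001. "Combined Parameter and State Estimation in Simulation-Based Filtering". In *Sequential Monte Carlo Methods in Practice*. New York: Springer.

McDiarmid, C. 1989. "On the Method of Bounded Differences". In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Rubinstein, R. Y., and D. P. Kroese. 2004. *The Cross-Entropy Method*. New York: Springer.

Sella, G., and A. E. Hirsh. 2005. "The Application of Statistical Physics to Evolutionary Biology". *Proceedings of the National Academy of Sciences* 102:9541–9546.
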